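# Restarting the splitting gradient algorithm for equilibrium problems: sharp conditions on the restart times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the splitting gradient algorithm of Muu, Duc and Le may diverge on a monotone equilibrium problem that is not paramonotone, although their ergodic sequence converges. We ask whether restarting from the ergodic point makes the iterates converge, and how often one may restart. Let $T_j$ be the sum of the stepsizes between two consecutive restarts. We prove that the iterates converge weakly on monotone problems whenever $\sum T_j^2=\infty$. A plane rotation shows that this condition is sharp. In finite dimension the same condition governs pseudomonotone problems. In infinite dimension it does not. There the sharp condition for pseudomonotone problems is that the $T_j$ be bounded and that arbitrarily short cycles do not fill arbitrarily long stretches. No paramonotonicity, Lipschitz-type condition or line search is used.

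## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f$ be a bifunction that is finite on $C\times C$. We study the equilibrium problem
$$\text{find } x\in C \text{ such that } f(x,y)\ge 0\quad\forall y\in C, \tag{EP}$$
which covers convex programs, variational inequalities and Nash games [7]. Its simplest solution method is the gradient (projection) method
$$x^{k+1}=\arg\min\{\lambda_kf(x^k,y)+\tfrac12\|y-x^k\|^2: y\in C\}.$$

With diminishing stepsizes, methods of this kind converge under paramonotonicity [19]. Monotonicity alone is not enough: if $f(x,y)=\langle Rx,y-x\rangle$, where $R$ rotates the plane through a right angle, every step moves away from the solution. There are two classical remedies. The extragradient method [17] handles pseudomonotone problems, but needs a Lipschitz-type condition or a line search. The ergodic method [1, 10, 14] needs neither. It reports the averages $\sum_{i\le k}\lambda_ix^i/\sum_{i\le k}\lambda_i$ in place of the iterates, and its theory requires monotonicity.

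Muu, Duc and Le [13] gave a splitting version of the gradient method for $f=f_1+f_2$, with one subprogram for each component. They treat its iterates in the paramonotone case and its ergodic sequence in the monotone case. Since the averages move slowly, they also propose, without analysis, to start the run anew from the current iterate whenever the averages stall. On the rotation such a restart cannot make the iterates converge, because each step still increases the norm.

In this paper we restart their algorithm from the *ergodic point*, without resetting the stepsizes, and ask which restart times give convergence of the iterates themselves. Call the part of the run between two restarts a cycle, and let its length $T_j$ be the sum of its stepsizes. The answer involves two conditions.

- **(R1)** $\sum_jT_j^2=\infty$.
- **(R2)** $\sup_jT_j<\infty$, and there are $\tau,L>0$ such that every block of consecutive cycles, all shorter than $\tau$, has total length at most $L$.

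Condition (R1) gives convergence for monotone problems in any Hilbert space and for pseudomonotone problems in finite dimension. Condition (R2) gives it for pseudomonotone problems in any Hilbert space. We show that both conditions are sharp. For instance, with the harmonic parameters of [13] and restarts at the iterations $\lceil\exp(j^\alpha)\rceil$, the algorithm solves all monotone problems exactly when $\alpha\ge1/2$.

The closest earlier results are of three kinds. First, restarting from an average is known to speed up convergent methods under error bounds [3, 21]. Second, periodic averaging stabilizes the gradient method on bilinear games [11], and global results for this "Lookahead" scheme appear in [15, 20]. They concern Lipschitz operators, a fixed stepsize and a fixed period. As in [15], our gain comes from the variance identity for a convex combination. Third, (R1) has the form of the Brézis–Lions condition [9] for the proximal point method. Their proof uses the decrease of the residual along a proximal sequence, which is not available here. Instead we compare the iterates with the continuous flow, an idea going back to Kobayashi (see [16]), and we make this comparison only on the stretches where the residual is large.

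Section 2 collects the tools. Section 3 states the algorithm and proves its convergence. Section 4 proves sharpness and gives examples, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** The bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

We write $S$ for the solution set of (EP). The first two lemmas are known.

**Lemma 1** (Opial and Browder; see [4]).

(i) *Suppose that $\|x^k-x^*\|$ converges for every $x^*$ in a nonempty set $D$, and that all weak cluster points of $\{x^k\}$ lie in $D$. Then $\{x^k\}$ converges weakly to a point of $D$.*

(ii) *If $G:C\to C$ is nonexpansive, $x^k\rightharpoonup x$ and $x^k-Gx^k\to0$, then $Gx=x$.*

**Lemma 2** (see [2, 7] for (i) and [8, Chapter 3] for (ii)). *Let $f$ be monotone on $C$ with $f(x,x)=0$. Let $f(x,\cdot)$ be convex and lower semicontinuous, and let $f(\cdot,y)$ be upper semicontinuous on segments of $C$. Put*
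$$A(x)=\{v\in\mathcal H: f(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in C\}$$
*for $x\in C$, and $A(x)=\emptyset$ otherwise.*

(i) *$A$ is maximal monotone. In particular, for $x\in\mathcal H$ and $T>0$ there are $y\in C$ and $v\in A(y)$ with $y+Tv=x$.*

(ii) *If $\operatorname{dom}A=C$, there is a semigroup of nonexpansive maps $\Phi_t:C\to C$ whose trajectories $u(t)=\Phi_tx$ satisfy $-\dot u(t)\in A(u(t))$ almost everywhere. The trajectory from $x$ is $\|v\|$-Lipschitz for every $v\in A(x)$.*

In this setting $S=A^{-1}(0)$, and
$$f(x,y)\le-f(y,x)\le\langle v,y-x\rangle\qquad(x\in C,\ v\in A(y)).\tag{1}$$
We measure the residual by $\rho(x)=\sup_{0\le t\le1}\|x-\Phi_tx\|$. Lemma 2(ii) gives
$$|\rho(x)-\rho(y)|\le2\|x-y\|,\qquad\rho(\Phi_tx)\le\rho(x),\qquad\rho(x)\le\|v\|\quad(v\in A(x)).\tag{2}$$
By Lemma 1(ii), if $x^k\rightharpoonup x$ and $\rho(x^k)\to0$, then $\Phi_tx=x$ for $0\le t\le 1$, so $x\in S$.

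The next lemma compares a discrete move with the flow.

**Lemma 3.** *In the setting of Lemma 2(ii), let $m>0$ and let $p,p',\bar p$ be points at mutual distances at most $d$. Suppose that*
$$\|p'-y\|^2\le\|p-y\|^2+2m\langle v,y-\bar p\rangle+\varepsilon\qquad\text{whenever } v\in A(y).$$
*Then every $W$-Lipschitz trajectory $u$ satisfies*
$$\|p'-u(m)\|^2\le\|p-u(0)\|^2+\varepsilon+3Wmd.$$

*Proof.* Take $y=u(t)$ and $v=-\dot u(t)$, and average over $t\in[0,m]$. With $\bar u$ the mean of $u$ on this interval, we get
$$\big[\|p'-\bar u\|^2-\|p-\bar u\|^2\big]+\big[\|u(m)-\bar p\|^2-\|u(0)-\bar p\|^2\big]\le\varepsilon.$$
The first bracket is affine in $\bar u$ with slope at most $2d$, and $\|\bar u-u(0)\|\le Wm/2$. The second is affine in $\bar p$ with slope at most $2Wm$. Replacing $\bar u$ by $u(0)$ and $\bar p$ by $p'$ therefore costs at most $3Wmd$. The left side then becomes $\|p'-u(m)\|^2-\|p-u(0)\|^2$. $\square$

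## 3. The problem, the restarted algorithm and its convergence

### 3.1. The problem

Let $f=f_1+f_2$, where each $f_i:C\times\mathcal H\to\mathbb R\cup\{+\infty\}$ is finite on $C\times C$ and $f_i(x,x)=0$. Write $\partial_2f_i(x,x)$ for the subdifferential of $f_i(x,\cdot)$ at $x$. The following assumptions hold throughout.

- **(A1)** For $x\in C$, the function $f_i(x,\cdot)$ is convex and lower semicontinuous, and $\partial_2f_i(x,x)\ne\emptyset$.
- **(A2)** The maps $x\mapsto\partial_2f_i(x,x)$ are bounded on bounded subsets of $C$.
- **(A3)** $S\neq\emptyset$.

In addition we assume one of the following.

- **(M)** $f$ is monotone, and $f(\cdot,y)$ is upper semicontinuous on segments of $C$ for each $y\in C$.
- **(P)** $f$ is pseudomonotone, and $f(\cdot,y)$ is weakly upper semicontinuous on $C$ for each $y\in C$.

No monotonicity is required of $f_1$ or $f_2$ separately. Under (M), Lemma 2 applies with $\operatorname{dom}A=C$, because $\partial_2f_1(x,x)+\partial_2f_2(x,x)\subset A(x)$. Under either assumption,
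$$f(x,x^*)\le0\qquad(x\in C,\ x^*\in S).\tag{3}$$

### 3.2. The algorithm and its convergence analysis

The stepsize rule and the splitting step below are those of [13].

> **Algorithm 1.** Splitting gradient algorithm with ergodic restarts.
>
> **Initialization.** Choose $x^0\in C$ and $\beta_k>0$ with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. Set $j=0$ and $k_0=0$.
>
> **Iteration $k=0,1,\dots$** Take $g_i^k\in\partial_2f_i(x^k,x^k)$ for $i=1,2$, and set
> $$\eta_k=\max\{\beta_k,\|g_1^k\|,\|g_2^k\|\},\qquad\lambda_k=\beta_k/\eta_k.$$
> Then perform one of the following two operations.
>
> *Splitting step.*
> $$y^k=\arg\min\{\lambda_kf_1(x^k,y)+\tfrac12\|y-x^k\|^2:y\in C\},$$
> $$x^{k+1}=\arg\min\{\lambda_kf_2(x^k,y)+\tfrac12\|y-y^k\|^2:y\in C\}.$$
>
> *Restart* (allowed when $k>k_j$). Set
> $$x^{k+1}=\frac{\sum_{i=k_j}^k\lambda_ix^i}{\sum_{i=k_j}^k\lambda_i},\qquad k_{j+1}=k+1,$$
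> and increase $j$ by one.

We suppose that there are infinitely many restarts. Their times may be fixed in advance or chosen during the run. The $j$th cycle is $I_j=\{k_j,\dots,k_{j+1}-1\}$, and it starts at the restart point $z^j=x^{k_j}$. Put
$$T_j=\sum_{k\in I_j}\lambda_k,\qquad B_j=\sum_{k\in I_j}\beta_k,\qquad E_j=\sum_{k\in I_j}\beta_k^2,$$
$$V_j=\frac1{T_j}\sum_{k\in I_j}\lambda_k\|x^k-z^{j+1}\|^2,\qquad\sigma_j=\sqrt{V_j+E_j}.$$
For $k\in I_j$ let $\mu_k=(\lambda_k/T_j)\sum_{i\in I_j,\,i>k}\lambda_i$, so that $0\le\mu_k\le\lambda_k$.

Apart from its constant, estimate (5) below is the basic inequality of [13].

**Lemma 4.** *For every splitting step and every $y\in C$,*
$$\|x^{k+1}-x^k\|\le2\beta_k,\tag{4}$$
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\lambda_kf(x^k,y)+5\beta_k^2.\tag{5}$$
*For every cycle and every $y\in C$,*
$$\|z^{j+1}-y\|^2+\sigma_j^2\le\|z^j-y\|^2+2\sum_{k\in I_j}\mu_kf(x^k,y)+6E_j.\tag{6}$$
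*Moreover, $\|z^j-x^*\|$ converges for each $x^*\in S$, the series $\sum\sigma_j^2$ converges, and $\{x^k\}$ is bounded.*

*Proof.* The proximal map of $\lambda_kf_i(x^k,\cdot)$ on $C$ is nonexpansive and sends $x^k+\lambda_kg_i^k$ to $x^k$. Since $\lambda_k\|g_i^k\|\le\beta_k$, we get $\|y^k-x^k\|\le\beta_k$, and then (4).

Let $a=\|y^k-x^k\|$ and $b=\|x^{k+1}-y^k\|$. Strong convexity of the two subprograms gives
$$\|y^k-y\|^2\le\|x^k-y\|^2+2\lambda_k\big(f_1(x^k,y)-f_1(x^k,y^k)\big)-a^2,$$
$$\|x^{k+1}-y\|^2\le\|y^k-y\|^2+2\lambda_k\big(f_2(x^k,y)-f_2(x^k,x^{k+1})\big)-b^2.$$
By the subgradient inequality, $-\lambda_kf_1(x^k,y^k)\le\beta_ka$ and $-\lambda_kf_2(x^k,x^{k+1})\le\beta_k(a+b)$. Adding, and using $4\beta_ka-a^2+2\beta_kb-b^2\le5\beta_k^2$, we obtain (5).

For $i\in I_j$, summing (5) yields
$$\|x^i-y\|^2\le\|z^j-y\|^2+2\sum_{k_j\le k<i}\lambda_kf(x^k,y)+5E_j.$$
Average over $i$ with weights $\lambda_i/T_j$. The left side becomes $\|z^{j+1}-y\|^2+V_j$, which proves (6). The last assertions follow from (3), (5), (6) and $\sum E_j<\infty$. $\square$

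By (A2) there is now a constant $M$ with $\eta_k\le M$ for all $k$. Hence $\beta_k\le M\lambda_k$, $B_j\le MT_j$ and $\sum T_j=\infty$. By (4), the convex hull of the iterates of cycle $j$ has diameter at most $2MT_j$.

The next lemma shows that a cycle of small variance certifies an approximate solution.

**Lemma 5.** *For each $j$ there are weights $\omega_k\ge0$ $(k\in I_j)$ with sum one such that, for all $y\in C$,*
$$\sum_k\omega_k\|x^k-z^{j+1}\|^2\le3\sigma_j^2,\qquad\sum_k\omega_kf(x^k,y)\ge-\frac{12\sigma_j}{T_j}\big(\|y-z^{j+1}\|+\sigma_j\big).\tag{7}$$

*Proof.* Drop the index $j$ and write $z=z^{j+1}$. Divide $[0,T)$ into consecutive half-open intervals of lengths $\lambda_k$. The indices whose intervals meet $[0,T/3)$ have total stepsize at least $T/3$. So one of them, say $a$, satisfies $\|x^a-z\|^2\le3V$. Choose $b$ in the same way for $[2T/3,T)$. Then $a\le b$ and $\Lambda:=\sum_{k=a}^b\lambda_k\ge T/3$. Put $\omega_k=\lambda_k/\Lambda$ for $a\le k\le b$, and $\omega_k=0$ otherwise. The first inequality in (7) follows.

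Sum (5) for $a\le k<b$, and use $\lambda_bf(x^b,y)\ge-2\beta_b\|y-x^b\|$. This gives
$$\begin{aligned}\sum_{k=a}^b\lambda_kf(x^k,y)&\ge\langle x^a-x^b,y-z\rangle-\tfrac12\|x^a-z\|^2-\tfrac52E-2\beta_b\|y-x^b\|\\&\ge-\big(2\sqrt{3V}+2\sqrt E\big)\|y-z\|-\big(\tfrac32V+\tfrac52E+2\sqrt{3VE}\big)\\&\ge-4\sigma\|y-z\|-4\sigma^2.\end{aligned}$$
The last line uses the Cauchy–Schwarz inequality and $2\sqrt{3VE}\le2V+\frac32E$. Dividing by $\Lambda$ completes the proof. $\square$

**Theorem 1.** *Under (M) and (R1), the sequence $\{x^k\}$ generated by Algorithm 1 converges weakly to a solution of (EP).*

*Proof.* First, we find $w^j\in C$ and $v^j\in A(w^j)$ with
$$\|w^j-z^{j+1}\|\le17\sigma_j,\qquad\|v^j\|\le15\sigma_j/T_j.\tag{8}$$
Let $\bar x=\sum\omega_kx^k$ with the weights of Lemma 5, so that $\|\bar x-z^{j+1}\|\le2\sigma_j$. By Lemma 2(i), write $\bar x=w^j+T_jv^j$ with $v^j\in A(w^j)$, and put $d=\|\bar x-w^j\|$. By (1), $\sum\omega_kf(x^k,w^j)\le-d^2/T_j$. So (7) gives $d^2\le12\sigma_j(d+3\sigma_j)$. Hence $d\le15\sigma_j$, and (8) follows.

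Next, we show that $\rho(z^j)\to0$. Fix $\delta>0$ and let $J=\{j:\rho(z^{j+1})>\delta\}$. By (2) and (8),
$$\rho(z^{j+1})\le34\sigma_j+15\sigma_j/T_j.$$
Thus $T_j\le30\sigma_j/\delta$ for all large $j\in J$, and therefore $\sum_{j\in J}T_j^2<\infty$. By (R1), infinitely many indices $p$ satisfy $\rho(z^p)\le\delta$. For large $n$ let $p=p(n)$ be the last such index not exceeding $n$. Then $p(n)\to\infty$, and $p,\dots,n-1$ all belong to $J$.

By (1) and (6), the move from $z^j$ to $z^{j+1}$ satisfies the hypothesis of Lemma 3 with
$$m=\sum_{k\in I_j}\mu_k\in(0,T_j],\qquad\bar p=\frac1m\sum_{k\in I_j}\mu_kx^k,\qquad d=2MT_j,\qquad\varepsilon=6E_j.$$
The trajectory from any iterate is $2M$-Lipschitz, since $g_1^k+g_2^k\in A(x^k)$. Apply Lemma 3 successively along the trajectory from $z^p$. For some $t\ge0$ we obtain
$$\|z^n-\Phi_tz^p\|^2\le\sum_{j\in J,\ j\ge p}\big(6E_j+12M^2T_j^2\big).$$
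The right side tends to $0$ as $n\to\infty$, while $\rho(\Phi_tz^p)\le\delta$. By (2), $\limsup\rho(z^n)\le\delta$. Since $\delta$ is arbitrary, $\rho(z^j)\to0$.

We now show that $\rho(x^k)\to0$. Fix $\delta>0$, take $j$ so large that $\rho(z^j)\le\delta$, and let $n\in I_j$ satisfy $\rho(x^n)>\delta$. Let $p<n$ be the last index of $I_j$ before $n$ with $\rho(x^p)\le\delta$. For $p<k<n$ we have $\delta<\rho(x^k)\le2\eta_k$, so $\lambda_k\le2\beta_k/\delta$. By (1), (4) and (5), Lemma 3 applies to each of these steps with $m=\lambda_k$, $\bar p=x^k$, $d=2\beta_k$ and $\varepsilon=5\beta_k^2$. Hence $\|x^n-\Phi_tx^{p+1}\|^2\le(5+24M/\delta)E_j$ for some $t\ge0$. By (2) and (4),
$$\rho(x^n)\le\delta+4\beta_p+2\sqrt{(5+24M/\delta)E_j}.$$
So $\rho(x^k)\to0$, and every weak cluster point of $\{x^k\}$ lies in $S$.

Finally, we show that $\|x^k-x^*\|$ converges for $x^*\in S$. Choose $a\in I_j$ with $\|x^a-z^{j+1}\|\le\sigma_j$, and put $D=\max\{\|x^k-w^j\|:k\in I_j,\ k\ge a\}$. Summing (5) with $y=w^j$, and using (1) and (8), we get
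$$D^2\le(18\sigma_j)^2+30\sigma_jD+5\sigma_j^2.$$
Thus $D\le39\sigma_j$. So the last iterate $\hat x^j$ of the cycle satisfies $\|\hat x^j-z^{j+1}\|\le56\sigma_j\to0$. By (3) and (5), for $k\in I_j$,
$$\|\hat x^j-x^*\|^2-5E_j\le\|x^k-x^*\|^2\le\|z^j-x^*\|^2+5E_j.$$
Both bounds tend to $\lim\|z^j-x^*\|^2$. Lemma 1(i) completes the proof. $\square$

For pseudomonotone problems Lemma 2 does not apply, and we argue differently.

**Theorem 2.** *Suppose that (P) holds.*

(i) *If $\mathcal H$ is finite dimensional and (R1) holds, then $\{x^k\}$ converges to a solution of (EP).*

(ii) *If $\mathcal H$ is arbitrary and (R2) holds, then $\{x^k\}$ converges weakly to a solution of (EP).*

*Proof.* First, we prove the following claim: if $\sigma_j/T_j\to0$ and $z^{j+1}\rightharpoonup\bar z$ along a subsequence, then $\bar z\in S$.

Fix $y\in C$. By (7), along this subsequence there are $k(j)\in I_j$ and $\varepsilon_j\to0$ such that
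$$f(x^{k(j)},y)-\sigma_j^{-1}\|x^{k(j)}-z^{j+1}\|^2\ge-\varepsilon_j.$$
The weakly upper semicontinuous function $f(\cdot,y)$ is bounded above on bounded subsets of $C$. Since $\sigma_j\to0$, it follows that $x^{k(j)}-z^{j+1}\to0$. Hence $f(\bar z,y)\ge\limsup f(x^{k(j)},y)\ge0$, which proves the claim.

(i) Since $\sum\sigma_j^2<\infty=\sum T_j^2$, we have $\liminf\sigma_j/T_j=0$. By the claim, $\{z^j\}$ has a cluster point $\bar z\in S$. As $\|z^j-\bar z\|$ converges, $z^j\to\bar z$. Then $x^k\to\bar z$, because $\|x^k-\bar z\|^2\le\|z^j-\bar z\|^2+5E_j$ for $k\in I_j$.

(ii) We begin by showing that
$$\max_{k\in I_j}\|x^k-z^{j+1}\|\to0.\tag{9}$$
Suppose that this maximum is at least $\varepsilon$ for some $j$ with $\sigma_j<\varepsilon/8$. Some iterate of the cycle is within $\varepsilon/8$ of $z^{j+1}$, and each step changes the distance to $z^{j+1}$ by at most $2\beta_k<\varepsilon/4$. Consider the steps that carry this distance across $[\varepsilon/2,\varepsilon]$. Each starts at distance at least $\varepsilon/4$, and together they satisfy $\sum2\beta_k\ge\varepsilon/2$. Hence $T_jV_j\ge\varepsilon^3/(64M)$. This is impossible for large $j$, since $T_j$ is bounded and $V_j\to0$. So (9) holds.

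By (9) and Lemmas 1(i) and 4, it remains to show that $\bar x\in S$ whenever a subsequence $z^{p_n}$ converges weakly to $\bar x$.

Put $t_j=\sum_{i<j}T_i$, and let $z(\cdot)$ be the piecewise affine curve with $z(t_j)=z^j$. It is bounded and $2M$-Lipschitz. By a diagonal argument we may assume that
$$z(t_{p_n}+t)\rightharpoonup\xi(t)\qquad\text{for all }t\ge0.$$
The curve $\xi$ is Lipschitz, lies in $C$, and starts at $\bar x$. Moreover $z(t_{p_n}+s_n)\rightharpoonup\xi(s)$ whenever $s_n\to s$.

Let $q_n\ge p_n$ be the first index with $T_{q_n}\ge\tau$. By (R2) the numbers $t_{q_n+1}-t_{p_n}$ are bounded, so we may assume that they converge to some $t^*$. By the claim, $c:=\xi(t^*)$ belongs to $S$.

Next, we prove that for $t\ge0$ and $h>0$,
$$\langle\xi(t)-\xi(t+h),\xi(t)-c\rangle\le h\sup_{t\le s\le t+h}f(\xi(s),\xi(t)).\tag{10}$$
The right side is nonnegative. Let $a_n$ and $b_n$ be the first and last indices $j$ with $t_j-t_{p_n}\in[t,t+h]$. If no such index exists for infinitely many $n$, then (9) gives $\xi(t)=\xi(t+h)$, and (10) holds. Otherwise (9) gives $z^{a_n}\rightharpoonup\xi(t)$ and $z^{b_n}\rightharpoonup\xi(t+h)$. Sum (6) for $a_n\le j<b_n$ with $y=\xi(t)$. Since $\|z^j-c\|$ converges, we obtain
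$$\langle z^{a_n}-z^{b_n},y-c\rangle\le h\max\big(\{0\}\cup\{f(x^k,y):k_{a_n}\le k<k_{b_n}\}\big)+o(1).$$
By (9), any sequence of iterates chosen from these ranges has a subsequence converging weakly to $\xi(s)$ for some $s\in[t,t+h]$. Weak upper semicontinuity now gives (10).

Since $f(\xi(t),\xi(t))=0$, the right side of (10) is $o(h)$ as $h\downarrow0$. Therefore
$$\|\xi(t+h)-c\|^2\ge\|\xi(t)-c\|^2-o(h).$$
A continuous function with nonnegative lower right Dini derivative everywhere is nondecreasing. Hence $\|\bar x-c\|\le\|\xi(t^*)-c\|=0$, and $\bar x\in S$. $\square$

**Remark 1.** Condition (R2) implies (R1), and it is easy to enforce. Restart at the first allowed iteration at which the stepsizes of the current cycle add up to at least $\tau$. Every cycle then ends, since an endless cycle would be bounded by (5) and would have $\sum\lambda_k=\infty$. As $\lambda_k\le1$, we get $\tau\le T_j\le\tau+2$. This rule uses no constant of the problem and stores only one running average.

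**Remark 2.** The proof of Theorem 2 uses pseudomonotonicity only through (3).

Under an error bound, the estimates above also give a rate.

**Corollary 1.** *Assume (M) and $T_j\ge\tau>0$ for all $j$. Suppose that for each bounded set there is $\kappa$ such that $\operatorname{dist}(y,S)\le\kappa\|v\|$ for all $y$ in that set and all $v\in A(y)$. Then there is $q\in(0,1)$ such that*
$$\operatorname{dist}(z^{j+1},S)^2\le q\big(\operatorname{dist}(z^j,S)^2+6E_j\big)\qquad\text{for all }j.$$

*Proof.* The points $w^j$ in (8) are bounded, so $\operatorname{dist}(z^{j+1},S)\le(17+15\kappa/\tau)\sigma_j$. Insert this in (6), with $y$ the projection of $z^j$ onto $S$, and use (3). $\square$

The error bound holds when $f$ is strongly monotone. By [18], it also holds for monotone affine variational inequalities on polyhedra in $\mathbb R^n$.

## 4. Sharpness of the conditions and examples

In this section the parameters $\beta_k$ and the restart indices $k_j$ are fixed in advance, so the numbers $B_j$ do not depend on the problem.

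**Theorem 3.**

(i) *If $\sum B_j^2<\infty$, then on the plane rotation Algorithm 1 fails to converge to the solution from every $x^0$ with $\|x^0\|^2>\sum B_j^2$.*

(ii) *Let the ratios $\beta_{k+1}/\beta_k$ be bounded away from $0$ and $\infty$, and suppose that (R2) fails for the lengths $B_j$. Then there are a problem satisfying (A1)–(A3) and (P), and a starting point, for which $T_j/B_j$ is constant and $\{x^k\}$ does not converge weakly.*

*Proof.* (i) Take $C=\mathbb R^2$, $f_1(x,y)=\langle Rx,y-x\rangle$ and $f_2=0$, so that $S=\{0\}$. A splitting step is $x^{k+1}=x^k-\lambda_kRx^k$. It has length at most $\beta_k$ and does not decrease the norm. Hence
$$\|z^{j+1}\|^2=\frac1{T_j}\sum_{k\in I_j}\lambda_k\|x^k\|^2-V_j\ge\|z^j\|^2-B_j^2,$$
and $\{z^j\}$ stays away from $0$.

(ii) We use a skew operator multiplied by a positive function, a known source of pseudomonotone maps [6]. The function will hold the iterates almost still, weakly close to the solution, until the schedule offers a stretch in which averaging does little damping.

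*The problem.* Let $\nu$ be the Cantor measure on $[0,1]$, and regard $X=L^2(\nu;\mathbb C)$ as a real Hilbert space. Put
$$(Kx)(s)=\mathrm i s\,x(s),\qquad(U_\theta x)(s)=e^{-\mathrm i\theta s}x(s).$$
Then $K$ is skew and injective, $\|K\|\le1$, and $U_\theta$ is an isometry. For an orthonormal basis $\{e_n\}$ let
$$N(x)=\sum_{n\ge1}2^{-n}\min\{1,|\langle x,e_n\rangle|\}.$$
The function $N$ is weakly continuous, $N(x)\le\|x\|$, and $N(x-y)$ is a metric. We need two facts about the group $U_\theta$.

- For every integer $m\ge0$, we have $\big|\int U_{2\pi3^m}\mathbf 1\,d\nu\big|=\gamma:=\prod_{l\ge1}|\cos(2\pi/3^l)|>0$.
- For every $p\in X$, we have $\liminf_{\theta\to\infty}N(U_\theta p)=0$. Indeed, by Wiener's theorem [12], the Fourier transform of a finite complex measure without atoms has mean square zero. So $N(U_\theta p)$ has mean zero in $\theta$.

Fix $\bar r\in(0,1/2]$ with $\bar r^2\sum\beta_k^2\le1$. Call $r:X\to[0,\infty)$ a *speed function* if it is continuous for the metric $N$, is positive off $0$, and satisfies $r\le\bar rN$. Given such an $r$, let $\mathcal H=X\oplus\mathbb Re_0$ with $\|e_0\|=1$, let $C=X$ and $\eta=\max_k\beta_k$, and put
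$$f_1(x,y)=\eta\,r(x)\langle Kx,y-x\rangle,\qquad f_2(x,y)=\eta\langle e_0,y-x\rangle.$$
On $C\times C$ we have $f(x,y)=\eta\,r(x)\langle Kx,y\rangle$. So (A1)–(A3) and (P) hold, and $S=\{0\}$. As long as $\|x^k\|\le2$, we have $\lambda_k=\beta_k/\eta$, and a splitting step reads
$$x^{k+1}=(I-\beta_kr_kK)x^k\tag{11}$$
with $r_k=r(x^k)$.

*Runs with prescribed speeds.* Start at $x^0=\mathbf 1$. Run (11) with arbitrary speeds $r_k\in(0,\bar r]$, restarting at the given indices with weights proportional to $\beta_k$. Then $\|x^k\|^2\le\exp(\bar r^2\sum\beta_i^2)<4$. Each $x^k$ is a nonzero polynomial in $s$. A splitting step raises its degree by one, and a restart preserves the degree. Since $\nu$ has infinite support, the points at which a speed is used are distinct and nonzero in $X$.

Given a restart point $p$, attach the angle $0$ to it. Attach angles to the later iterates by setting $\theta_{k+1}=\theta_k+\beta_kr_k$ at a splitting step, and by taking the weighted mean of the angles of the cycle at a restart. Since $|e^{-\mathrm ih}-1+\mathrm ih|\le h^2/2$ and all iterates have norm at most $2$, induction gives
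$$\|x^k-U_{\theta_k}p\|\le\sum_i(\beta_ir_i)^2+\sum_j\operatorname{Var}_j(\theta).\tag{12}$$
The sums run over the splitting steps and restarts performed since $p$, and $\operatorname{Var}_j(\theta)$ is the weighted variance of the angles in cycle $j$.

*The induction.* Let $O=\{U_\theta\mathbf 1:\theta\in\mathbb R\}$. We construct speed functions $r^{(n)}$ and longer and longer finite runs. The $n$th run has $r_k=r^{(n)}(x^k)$ at all its splitting steps, and it ends at a restart point $p_n$ with
$$N(p_n)\le2^{-n},\qquad\operatorname{dist}(p_n,O)<\gamma/2.\tag{13}$$
We begin with $r^{(0)}=\bar rN$ and $p_0=\mathbf 1$.

Suppose that stage $n$ is complete, and write $p=p_n$. By (13) and the two facts above, there are $0<\theta'<\Theta$ with
$$\Big|\int U_{\theta'}p\,d\nu\Big|>\gamma/2,\qquad N(U_\Theta p)<2^{-n-1}.$$
The arc $\{U_\theta p:0\le\theta\le\Theta\}$ is compact and avoids $0$. So $r^{(n)}\ge a>0$ on some norm neighbourhood of it.

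Each cycle has at least two indices. The assumption on $\beta_{k+1}/\beta_k$ therefore gives $c_0>0$ such that
$$\frac1{B_j}\sum_{k,i\in I_j,\ k<i}\beta_k\beta_i=\frac{B_j^2-E_j}{2B_j}\ge\frac12\Big(B_j-\max_{k\in I_j}\beta_k\Big)\ge c_0B_j.\tag{14}$$
Put $L_0=\Theta/(ac_0)$. Since (R2) fails, we can choose an arbitrarily late *window* of one of the following kinds:

- (a) a single cycle with $B_j$ arbitrarily large;
- (b) a block of cycles with $\sum B_j\in[L_0,L_0+1]$ and $\max B_j$ arbitrarily small.

Continue the run with an idle speed $a'\in(0,a]$ until the window begins. Then use the speeds $r^{(n)}(x^k)$ until the angle first reaches or exceeds $\Theta$. After that, use $a'$ until the next restart, which defines $p_{n+1}$.

In what follows, "small" means as small as we wish when first the window and then $a'$ are suitably chosen, with $p$, $\Theta$ and $a$ fixed. The idle steps contribute little to the angles and to (12). The sum of $\beta_k^2$ over the window is small too.

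In case (a), the bound (12) is small before the final restart. So the speeds in the window are at least $a$ until $\Theta$ is reached, and this takes a $\beta$-sum of at most $\Theta/a+1$. That is a small fraction of $B_j$, and the remaining angles of the cycle are close to $\Theta$. Hence the mean angle is close to $\Theta$ and its variance is small.

In case (b), the variances in the window add up to at most $\sum B_j^2\le(L_0+1)\max B_j$. So (12) is small throughout, and again the speeds are at least $a$ until $\Theta$ is reached. By (14), each cycle completed before then raises the restart angle by at least $ac_0B_j$. Thus $\Theta$ is reached within the window. The final restart angle is close to $\Theta$ because the last cycle is short.

In both cases $p_{n+1}$ is close to $U_\Theta p$, so it satisfies (13) with $n+1$ in place of $n$. The angles rise in small increments. Hence some new iterate is close to $U_{\theta'}p$ and satisfies
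$$\Big|\int x^k\,d\nu\Big|>\gamma/2.\tag{15}$$

The idle speed was used at finitely many points, all close to $p$ or to $U_\Theta p$. They lie in $\{N<2^{1-n}\}$, and $a'\le r^{(n)}$ at each of them. Using small disjoint $N$-balls around these points, choose an $N$-continuous function $\chi:X\to(0,1]$ such that:

- $\chi r^{(n)}=a'$ at these points;
- $\chi=1$ at every other point where a speed has been used so far;
- $\chi=1$ outside $\{N<2^{1-n}\}$.

Setting $r^{(n+1)}=\chi r^{(n)}$ completes the stage.

*The limit.* The functions $r^{(n)}$ converge uniformly, since $|r^{(n+1)}-r^{(n)}|\le2^{1-n}$. At each $x\neq0$ they are eventually constant. So their limit $r$ is a speed function, and the infinite run we have built is the run of Algorithm 1 for this $r$. By (13) we have $p_n\rightharpoonup0$, while (15) holds for infinitely many $k$. Hence $\{x^k\}$ does not converge weakly. $\square$

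Since $T_j\ge B_j/M$ on every run, Theorems 1, 2(i) and 3(i) give the following characterization.

**Corollary 2.** *For restart indices fixed in advance, the following are equivalent:*

1. *$\sum B_j^2=\infty$;*
2. *every run converges weakly to a solution, for every problem satisfying (M);*
3. *every run converges to a solution, for every finite dimensional problem satisfying (P);*
4. *every run converges to the solution for the plane rotation.*

**Remark 3.** Suppose that a positive constant is added to the maximum defining $\eta_k$, as in [19]. All proofs remain valid, with $\eta$ enlarged in Theorem 3(ii), and $T_j/B_j$ is then bounded away from $0$ and $\infty$ on every run. For this variant, and for parameters as in Theorem 3(ii), weak convergence on all problems satisfying (P) is equivalent to (R2) for the lengths $B_j$.

**Example 1 (harmonic parameters).** Let $\beta_k=b/(k+1)$, as in the experiments of [13]. If $k_j=\lceil\exp(j^\alpha)\rceil$ for large $j$, then $B_j\sim b\alpha j^{\alpha-1}$. The conditions of Corollary 2 hold exactly for $\alpha\ge1/2$, and the $B_j$ satisfy (R2) exactly for $\alpha=1$. Restarting with a fixed period, or at the iterations $j^p$ for an integer $p\ge2$, gives $B_j=O(1/j)$ and fails on the rotation.

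**Example 2 (the displacement test).** In [13] a restart is triggered when two consecutive ergodic points are closer than a fixed tolerance. In Algorithm 1 the first two ergodic points of cycle $j$ differ by at most $2\beta_{k_j}$. Eventually every cycle would therefore have two indices, and $\sum B_j^2<\infty$. The test becomes safe if it is ignored until the current cycle has length at least $\tau$, since (R1) then holds.

**Example 3 (the gain in speed).** Without restarts, on the rotation, $R\sum_{i\le k}\lambda_ix^i=x^0-x^{k+1}$. For $x^0\ne0$ the ergodic point thus has norm at least $(\|x^1\|-\|x^0\|)/\sum_{i\le k}\lambda_i$. With harmonic parameters this is at least a constant times $1/\log k$.

With restarts at $k_j=2^j$ for $j\ge1$, we have $\inf T_j>0$ and $E_j=O(2^{-j})$. Corollary 1 and (5) then give $\operatorname{dist}(x^k,S)=O(k^{-\epsilon})$ for some $\epsilon>0$. This holds on every monotone problem with the error bound, including the rotation. If instead $\beta_k=(k+1)^{-a}$ with $1/2<a<1$, and $1\le B_j\le2$, then $E_j\le2\beta_{k_j}$ and $\beta_{k_{j+1}}/\beta_{k_j}\to1$. The same recursion gives $\operatorname{dist}(x^k,S)=O(k^{-a/2})$.

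## 5. Conclusion

Restarting from the ergodic point makes the iterates of the splitting gradient algorithm converge without paramonotonicity and extends the algorithm to pseudomonotone problems, with no additional subprogram. For monotone problems, and for pseudomonotone problems in finite dimension, the only restriction is that restarts must not be too frequent: $\sum T_j^2=\infty$. For pseudomonotone problems in infinite dimension, arbitrarily long cycles can also destroy convergence, and the sharp condition is (R2). We have not obtained a rate for the last iterate without an error bound.
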